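# Edges, Vertices and $P_1$ Finite Element Methods for a State-Constrained Optimal Control Problem with Neumann Boundary Conditions in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two $P_1$ finite element methods, with and without mass lumping, are analyzed on quasi-uniform meshes for an elliptic distributed optimal control problem with Neumann boundary conditions on a Lipschitz polyhedron. The state is bounded above by a $W^{2,\infty}$ obstacle, which it may touch anywhere in the closed domain, and the Neumann datum is the flux of a $C^{2,1/2}$ function. Consider the contact points in the closure of the set where the flux of the obstacle is smaller than this datum. If none of them is a vertex or lies on a convex edge, the $L^2$ error of the control is $O(h|\ln h|^{1/2})$, also on nonconvex domains. If they avoid the vertices and $\omega$ is the largest angle of a convex edge that they meet, the error is $O(h^{\pi/(2\omega)})$ for $\omega>\pi/2$ and $O(h|\ln h|^{3/2})$ otherwise. The error is always $O(h^{1/2})$. Examples show that the exponents $\pi/(2\omega)$ and $1/2$ cannot be improved in general.

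## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and put $a(y,v)=(\nabla y,\nabla v)+(y,v)$. The problem is to minimize

$$\tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2\tag{1.1}$$

over $(y,u)\in H^1(\Omega)\times L^2(\Omega)$, subject to

$$a(y,v)=(u,v)+\int_{\partial\Omega}gv\,dS\qquad\forall\,v\in H^1(\Omega),\tag{1.2}$$

$$y\le\psi\quad\text{in }\Omega.\tag{1.3}$$

The standing assumptions are:

(i) $y_d\in L^2(\Omega)$ and $\beta>0$;

(ii) $g=\partial\zeta/\partial n$ with $\zeta\in C^{2,1/2}(\bar\Omega)$, for instance $\zeta\in H^4(\Omega)$;

(iii) $\psi\in W^{2,\infty}(\Omega)$.

Let $\mathscr L=-\Delta+1$, and let $V$ consist of the $v\in H^1(\Omega)$ with $\mathscr Lv\in L^2(\Omega)$ and $\partial v/\partial n=0$. Then $\mathscr L:V\to L^2(\Omega)$ is an isomorphism. By [11, 15] there is $\alpha\in(\frac12,1]$, equal to $1$ for convex $\Omega$, such that

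$$\|v\|_{H^{1+\alpha}(\Omega)}\le C\|\mathscr Lv\|\qquad\forall\,v\in V.\tag{1.4}$$

Hence $V\subset C(\bar\Omega)$. Since $V$ contains the constants, the problem has the unique solution

$$\bar y=\operatorname*{argmin}_{y\in\zeta+V,\ y\le\psi}\Big[\tfrac12\|y-y_d\|^2+\tfrac\beta2\|\mathscr Ly\|^2\Big],\qquad\bar u=\mathscr L\bar y.\tag{1.5}$$

Brenner, Oh and Sung [2] analyzed two $P_1$ finite element methods (FEMs) for this problem on polygons, under the condition $\partial\psi/\partial n>g$. On quasi-uniform meshes they obtained the control error $O(h|\ln h|^{1/2}+h^\alpha)$. Their condition keeps the active set away from the boundary, by a planar argument from [5], and for this reason they left the three dimensional case open. Their computations on an L-shaped domain also showed that the control did not suffer the loss of order suggested by the term $h^\alpha$.

We treat the three dimensional problem without any sign condition. Define $\gamma=\partial\psi/\partial n-g$ on the faces of $\Omega$, and

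$$\mathfrak A=\{x\in\bar\Omega:\bar y(x)=\psi(x)\},\qquad\Gamma_-=\overline{\{\gamma<0\}},\qquad\mathfrak B=\mathfrak A\cap\Gamma_-.\tag{1.6}$$

An edge is called convex or reentrant according as its interior angle is smaller or larger than $\pi$. There are three cases.

- **(A)** $\mathfrak B$ contains no vertex and meets no convex edge.
- **(B)** $\mathfrak B$ contains no vertex, and $\omega$ is the largest angle of the convex edges that it meets.
- **(C)** $\mathfrak B$ contains a vertex.

Our main result, Theorem 5.1, states that both FEMs satisfy $\|\bar u-\bar u_h\|\le C\varepsilon_h$ on quasi-uniform meshes, where

$$\varepsilon_h=\begin{cases}h|\ln h|^{1/2}&\text{in case (A)},\\ h|\ln h|^{3/2}&\text{in case (B) with }\omega\le\pi/2,\\ h^{\pi/(2\omega)}&\text{in case (B) with }\omega>\pi/2,\\ h^{1/2}&\text{in case (C)}.\end{cases}\tag{1.7}$$

The index $\alpha$ does not appear. Case (A) includes all data with $\gamma\ge0$, such as a constant obstacle with $g=0$, on every Lipschitz polyhedron. Thus reentrant edges do not reduce the order, even where the constraint is active on them. Obtuse convex edges and vertices can reduce it: Theorems 6.1 and 6.2 show that the last two rates in (1.7) are attained on convex domains with smooth obstacles. Corollary 2.2 supplies the compactness of the active set that was missing in [2].

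For Neumann problems on smooth three dimensional domains, Deckelnick and Hinze [12] proved the order $\frac12-\epsilon$; see also Meyer [19]. Almost first order is known if the continuous and discrete controls are assumed to be uniformly bounded [17]. For Dirichlet problems with an interior active set, Casas, Mateos and Vexler [9] proved $O(h|\ln h|)$ under full elliptic regularity. Brenner, Gedicke and Sung [1] proved $O(h|\ln h|^{1/2}+h^\alpha)$ for the Dirichlet problem on general polyhedra with quasi-uniform meshes.

Our abstract error estimate follows [4, 1, 2]. Away from the edges we adapt the potential theoretic arguments of Frehse [13] and Caffarelli and Friedman [7]; thin obstacles are treated in [22, 10]. At convex edges we use the Li–Yau inequality [18]. To separate the pollution from the local part of the Ritz error, we expand that error in terms of reaction-diffusion projections, whose localization is a classical phenomenon (cf. [21]).

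Section 2 is devoted to the regularity of $\bar y$, and Section 3 describes the FEMs. Section 4 contains the linear finite element estimates. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists some remaining questions.

We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ for a two-sided bound. The positive constants $C$ and $c$ may depend on $\Omega$, the data and the mesh regularity. They do not depend on $h$ or on the points and radii under consideration.

## 2. The Continuous Problem

### 2.1. Geometry and elliptic estimates

Faces and edges are relatively open. Let $\mathscr E$ be the union of all edges and vertices, and $\Sigma$ the union of the reentrant edges and all vertices. We use the geodesic distance $d(x,x')\approx|x-x'|$ in $\bar\Omega$ and its open balls $B_r(x)\subset\bar\Omega$. The distances from $x$ to $\mathscr E$, to $\Sigma$ and to the vertices are $\delta(x)$, $d_\Sigma(x)$ and $d_0(x)$.

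Fix a small $c_0>0$ such that $B_{c_0\delta(x)}(x)$ is always a ball of $\mathbb R^3$ or of a half-space, and $B_{c_0d_0(x)}(x)$ is a ball of $\mathbb R^3$, of a half-space, or of the infinite wedge belonging to an edge. The word *harmonic* will include the homogeneous Neumann condition, unless another condition is stated. We put

$$[f]_r(x)=r^{-3/2}\|f\|_{L^2(B_r(x))}.$$

The following facts are standard for Lipschitz domains (cf. [14, Chapter 8] and [16]). For $0<s\le1$, the Gaussian bounds for the heat kernel show that the Neumann Green function of $-\Delta+s^{-2}$ satisfies

$$d^{-1}e^{-Cd/s}\lesssim G_s(x,x')\lesssim d^{-1}e^{-cd/s},\qquad d=d(x,x').\tag{2.1}$$

If $\Delta v\in L^2$ and $\partial v/\partial n=0$ in $B_{2r}(x)$, with $r\lesssim1$, then

$$\sup_{B_r(x)}|v|\lesssim r^{-3}\|v\|_{L^1(B_{2r}(x))}+r^2[\Delta v]_{2r}(x).\tag{2.2}$$

For $v\ge0$ the first term on the right can be replaced by $v(x)$ (Harnack's inequality).

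An affine function $\ell$ is *admissible* for a ball if $\partial\ell/\partial n=0$ on all faces that meet the ball. We define the excess

$$E(v;x,r)=\inf_{\ell\text{ admissible}}\|v-\ell\|_{L^\infty(B_r(x))}+r^2[\Delta v]_r(x).\tag{2.3}$$

It is a seminorm in $v$, and $E(v;x',r)\le E(v;x,r+d(x,x'))$. De Giorgi's theorem gives $\theta\in(0,\frac14]$ such that $V$ is embedded in $C^{0,\theta}(\bar\Omega)$ and

$$E(v;x,t)\lesssim(t/r)^\theta E(v;x,r)\qquad(t\le r\lesssim1).\tag{2.4}$$

We also need a dyadic decomposition of $v\in V$ at a point $x$. Let $R$ be small and $t_k=2^{-k}R$. Let $v_k\in H^1(\Omega)$ vanish outside $B_{t_k}(x)$ and be such that $v-v_k$ is harmonic in $B_{t_k}(x)$. Put $Y_0=v-v(x)-v_0$ and $Y_k=v_{k-1}-v_k$. Then $Y_k$ is harmonic in $B_{t_k}(x)$, and

$$v=v(x)+\sum_{k=0}^nY_k+v_n,\qquad\|v_k\|_{L^\infty}\lesssim t_k^2[\Delta v]_{t_k}(x).\tag{2.5}$$

In a wedge of angle $\omega$ we use cylindrical coordinates $(\rho,\vartheta,x_3)$, $0\le\vartheta\le\omega$, and set

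$$\lambda=\pi/\omega,\qquad S=\rho^\lambda\cos\lambda\vartheta.$$

The homogeneous harmonic functions centered on the edge have degrees $k\lambda+m$ with integers $k,m\ge0$, and they are orthogonal on balls. Let $Y$ be harmonic in $B_t(x)$ with $|Y|\le1$. Expansion and (2.2) give, for $x$ on a convex edge,

$$E(Y;x,r)\lesssim(r/t)^{\min(\lambda,2)}\qquad(r\le t).\tag{2.6}$$

For any point $x$ of a wedge, a half-space or $\mathbb R^3$, there is a number $\kappa$ such that

$$\operatorname*{osc}_{B_r(x)}(Y-\kappa S)\lesssim r/t\quad(r\le t),\qquad|\kappa|\lesssim t^{-\lambda}.\tag{2.7}$$

Here $\kappa=0$ unless the wedge is reentrant and $\rho(x)\le t/4$. Indeed, the only modes of degree less than one are the constants and, if $\lambda<1$, the function $S$. For $r\ge\rho(x)$ one expands about the foot of $x$ on the edge. For smaller $r$ one uses reflection and the interior gradient estimate.

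### 2.2. The Lagrange multiplier

The solution of (1.5) is characterized, among feasible states, by the existence of a finite measure $\nu\ge0$ supported on $\mathfrak A$ such that

$$(\bar y-y_d,v)+\beta(\bar u,\mathscr Lv)=-\int v\,d\nu\qquad\forall\,v\in V\tag{2.8}$$

(cf. [8] and [2, Section 2]; a large negative constant added to $\zeta$ is a Slater point). Put

$$z=\bar y-\zeta\in V,\qquad\varphi=\psi-\zeta,\qquad w=\psi-\bar y=\varphi-z\ge0,\qquad p=\int G_1(\cdot,x')\,d\nu(x'),$$

and abbreviate $E(x,r)=E(z;x,r)$. By (2.8),

$$\beta\bar u=-p-\mathscr L^{-1}(\bar y-y_d),\qquad-\Delta z=f-p/\beta\quad\text{with }f\in C^{0,\theta}(\bar\Omega).\tag{2.9}$$

Let $p_r(x)=\int(r+d(x,x'))^{-1}d\nu(x')$. By (2.1) and Minkowski's inequality,

$$[p]_{2r}(x)\lesssim p_r(x)\lesssim\inf_{B_{2r}(x)}p.\tag{2.10}$$

**Lemma 2.1.** *Let $x\in\bar\Omega$, $0<r\le1$ and $\gamma_r(x)=\sup_{x'}|\gamma(x')|/(1+d(x,x')/r)$. Then*

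$$r^{-3}\int_{B_{2r}(x)}w+r^2p_r(x)+r^{-1}\int_{B_{2r}(x)\cap\partial\Omega}\gamma^+\lesssim w(x)+r^2+\int_{\partial\Omega}G_r(x,\cdot)\gamma^-,\tag{2.11}$$

$$E(x,r)+\sup_{B_r(x)}w+r^2p_r(x)\lesssim w(x)+r^2+r\gamma_r(x).\tag{2.12}$$

*Proof.* We have $-\Delta w\ge p/\beta-C$ and $\partial w/\partial n=\gamma$. Hence

$$w(x)\ge\int_\Omega G_r(x,\cdot)(r^{-2}w+p/\beta)-Cr^2+\int_{\partial\Omega}G_r(x,\cdot)\gamma,$$

and (2.11) follows from (2.1) and (2.10). The last term of (2.11) is $\lesssim r\gamma_r(x)$.

Let $\ell$ be affine with $\ell(x)=\varphi(x)$, and let $\nabla\ell$ be the projection of $\nabla\varphi(x)$ onto the common tangent space of the faces that meet $B_{2r}(x)$. Their normals satisfy $|\nabla\varphi(x)\cdot n|\lesssim\gamma_r(x)+r$. As there are only finitely many sets of faces, $|\varphi-\ell|\lesssim r\gamma_r(x)+r^2$ on $B_{2r}(x)$. Now (2.12) follows by applying (2.2) to $z-\ell=(\varphi-\ell)-w$ and using (2.9)–(2.11). ∎

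**Corollary 2.2.** *If $\inf\gamma>0$, then $\mathfrak A$ is a compact subset of $\Omega$. For arbitrary $\gamma$,*

$$E(x,r)\lesssim r+r^\theta w(x)^{1-\theta}\qquad\forall\,x\in\bar\Omega,\ r>0.\tag{2.13}$$

*Proof.* At a point of $\mathfrak A\cap\partial\Omega$, (2.11) would give $r\inf\gamma\lesssim r^2$ for all small $r$. This proves the first claim. By (2.12), $E(x,r)\lesssim w(x)+r$, which is (2.13) for $r\ge w(x)$. For smaller $r$, use (2.4) with the outer radius $w(x)$. ∎

### 2.3. Regularity away from the edges

**Lemma 2.3.** *Let $0<R\le c_0\delta(x)$ and $M=1+R^{-2}E(x,R)$. Then $|D^2z|+p\lesssim M$ in $B_{R/8}(x)$. Consequently,*

$$E(x,r)\lesssim r^2+(r/\delta(x))^2E(x,\delta(x))\qquad(r\le\delta(x)).\tag{2.14}$$

*Proof.* If $B_R(x)$ meets a face, reflect all functions evenly across it and add to $\nu$ its mirror image. We then work in the Euclidean balls $D_t$ of radius $t\le R$ about $x$. Let $\nu'$ be the restriction of $\nu$ to $D_{R/2}$. By (2.9) and (2.10), $p_R(x)\lesssim M$, so $\nu'$ has mass $\lesssim MR$. Define

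$$p'=\frac{e^{-|\cdot|}}{4\pi|\cdot|}*\nu',\qquad z'=\frac{1-e^{-|\cdot|}}{8\pi\beta}*\nu'.$$

Since $\mathscr L(p-p')=0$ in $D_{R/2}$, we have $|p-p'|+R|\nabla(p-p')|\lesssim M$ in $D_{R/3}$. Moreover $|z'|\lesssim MR^2$ and

$$-\Delta(z-z')=f-(p-p')/\beta-(8\pi\beta)^{-1}e^{-|\cdot|}*\nu'.$$

Schauder's estimate, applied after subtracting an admissible affine function, gives $|D^2(z-z')|\lesssim M$ in $D_{R/4}$. The function $1-e^{-|X|}-|X|$ has a bounded Hessian. Therefore the convex function $\Phi=|\cdot|*\nu'$ satisfies

$$|D^2(8\pi\beta z-\Phi)|\lesssim M\quad\text{in }D_{R/4}.$$

Let $x_*\in\operatorname{supp}\nu'\cap\bar D_{R/5}$. Let $e_1,e_2$ be orthonormal, and parallel to the face if there is one. Since $z\le\varphi$ with equality at $x_*$, the centered second difference quotients of $\Phi$ at $x_*$ in these directions are $\lesssim M$. Those of $|X|$ are nonnegative, and their sum has a limit that is at least $1/|X|$. Fatou's lemma gives $\int|x_*-x'|^{-1}d\nu'(x')\lesssim M$.

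Thus the Newtonian potential of $\nu'|_{\bar D_{R/5}}$ is $\lesssim M$ on its support. At any other point it is at most twice its value at the nearest point of the support. The rest of $\nu'$ has potential $\lesssim M$ in $D_{R/8}$. Hence $p'+\Delta\Phi\lesssim M$ in $D_{R/8}$, and convexity gives $|D^2\Phi|\lesssim M$ there.

Finally, (2.14) follows by Taylor expansion, taken about a point of the face if $B_r(x)$ meets one. ∎

### 2.4. Reentrant edges

The next lemma shows that contact near a reentrant edge forces $\gamma$ to be small, whatever its sign.

**Lemma 2.4.** *Suppose that $x_0\in\bar\Omega\setminus\mathfrak B$, or that $x_0$ lies on a reentrant edge. Then, for $x$ near $x_0$ and $x'$ on any face,*

$$|\gamma(x')|\lesssim w(x)^{1/2}+\delta(x)+d(x,x').\tag{2.15}$$

*Proof.* This is trivial if $w(x_0)>0$.

If $x_0\notin\Gamma_-$, then $\gamma^-(x')\lesssim d(x,x')$ and the last term of (2.11) is $\lesssim r^2$. A face that meets $B_r(x)$ meets $B_{2r}(x)$ in a set of area $\gtrsim r^2$, on which $\gamma$ varies by $O(r)$. Hence $r\sup_{B_r(x)}\gamma^+\lesssim w(x)+r^2$. Letting $r$ decrease to $w(x)^{1/2}+d(x,x')$ gives (2.15).

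Now let $x_0$ lie on a reentrant edge of angle $\omega$, and let $b(x)$ be the component of $\nabla\varphi(x)$ orthogonal to the edge. Since $|\gamma(x')|\lesssim|b(x)|+d(x,x')$, it suffices to prove $|b(x)|\lesssim w(x)^{1/2}+\delta(x)$. If this fails, there are $x_k\to x_0$ such that $b_k=b(x_k)$ satisfies

$$|b_k|>k^2\big(w(x_k)^{1/2}+\delta(x_k)\big).$$

Let $x_k^0$ be the foot of $x_k$ on the edge, $R_k=|b_k|/k$, and $W_k(X)=w(x_k^0+R_kX)/(R_k|b_k|)$. For fixed $t>0$, apply (2.12) at $x_k$ with $r=2tR_k$. Together with (2.9) and (2.10), this gives

$$\limsup_{k\to\infty}\Big(\sup_{B_t(0)}W_k+t^2[\Delta W_k]_t(0)\Big)\lesssim t,\qquad-\Delta W_k\ge-C/k.$$

Along a subsequence $b_k/|b_k|\to b$, and $\partial W_k/\partial n\to b\cdot n$ locally uniformly. By Caccioppoli's inequality, a further subsequence converges weakly in $H^1_{loc}$ on the closed wedge to a function $W$ with

$$0\le W\lesssim|X|,\qquad0\le-\Delta W\in L^2_{loc},\qquad\partial W/\partial n=b\cdot n.$$

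The unit vector $b$ is orthogonal to the edge, so $b\cdot n\ne0$ on at least one face. Thus $W\not\equiv0$, and $W>0$ in the open wedge.

The first Dirichlet exponent of the wedge is $\pi/\omega<1$. Hence some cone, whose spherical cross-section is compactly contained in that of the wedge, carries a positive homogeneous solution of Laplace's equation of degree less than one with zero Dirichlet data. By the maximum principle, $W$ dominates a positive multiple of this function for $|X|<1$. This contradicts $W\lesssim|X|$. ∎

### 2.5. Convex edges

For $0<\omega<\pi$, put $\varpi_\omega(r)=r^{\pi/\omega}$ if $\omega>\pi/2$, and $\varpi_\omega(r)=r^2\ln^2(2+1/r)$ otherwise.

**Lemma 2.5.** *Let $x_0$ lie on a convex edge of angle $\omega$. For $x$ near $x_0$ and all $r>0$,*

$$\nu(B_r(x))\lesssim r,\qquad E(x,r)\lesssim\varpi_\omega(r).$$

*Proof.* Write the wedge as $D\times\mathbb R$ with points $x=(\xi,x_3)$, and let $P_t$ be the Neumann heat kernel of the sector $D$. By the Gaussian bounds, $k(t)=tP_t(\xi,\xi')$ is bounded, and $k(t)\ge c$ for $t\ge|\xi-\xi'|^2$.

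On a smooth bounded convex planar domain, the Li–Yau inequality [18, Theorem 1.1] implies that $tv(t,\xi)$ is nondecreasing in $t$ for every positive solution $v$ of the Neumann heat equation. Neumann heat semigroups converge under increasing exhaustion of a domain [6]. Therefore $k$ is nondecreasing.

Let $\mathcal G$ be the inverse of $\mathscr L$ on the wedge. With $\sigma=x_3-x_3'$, the kernel of $\mathcal G^2$ is

$$\mathcal K=\int_0^\infty e^{-t}k(t)(4\pi t)^{-1/2}e^{-\sigma^2/4t}\,dt.$$

Differentiating and substituting $t=\sigma^2\tau$, we find

$$F(\sigma):=-\partial_\sigma\mathcal K=\frac{\operatorname{sgn}\sigma}{4\sqrt\pi}\int_0^\infty e^{-\sigma^2\tau}k(\sigma^2\tau)\,\tau^{-3/2}e^{-1/4\tau}\,d\tau.$$

With $k$ replaced by $1$, the right side equals $\frac12e^{-|\sigma|}\operatorname{sgn}\sigma$. Since $k$ is nonnegative, bounded and nondecreasing, it follows that $F(\sigma)+C\sigma$ is nondecreasing on $\mathbb R$. Also $F(\sigma)\ge c$ for $|\xi-\xi'|<\sigma\le1$. Consequently, for $r\le\frac12$,

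$$2\mathcal K(\sigma)-\mathcal K(\sigma+r)-\mathcal K(\sigma-r)=\int_0^r\big(F(\sigma+t)-F(\sigma-t)\big)dt\ge cr\,\mathbf 1_{\{|x-x'|<r/4\}}-Cr^2.\tag{2.16}$$

Let $\chi\ge0$ be a radial cutoff function about $x_0$ with small support, equal to $1$ near $x_0$. Then

$$\chi z=-\beta^{-1}\mathcal G^2(\chi\nu)+\mathcal Gf_1,\qquad f_1=\mathscr L(\chi z)+\beta^{-1}\mathcal G(\chi\nu)\in L^2.$$

Near $x_0$ we have $f_1=f+z-\beta^{-1}(p-\mathcal G(\chi\nu))$. The last difference solves the homogeneous Neumann problem for $\mathscr L$ there. It is therefore Hölder continuous, as one sees by approximating $\nu$ with bounded densities. So $f_1$ is Hölder continuous near $x_0$, with some exponent $\theta'>0$.

The kernel of $\partial_3^2e^{t\Delta}$ has integral zero and is bounded by $Ct^{-5/2}e^{-c|x-x'|^2/t}$. Hence $|\partial_3^2e^{t\Delta}f_1|\lesssim1+t^{\theta'/2-1}$ near $x_0$, and $\partial_3^2\mathcal Gf_1$ is bounded there.

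At a point $x\in\mathfrak A$ near $x_0$, the second difference of $z$ in the direction of the edge, with small step $r$, is at most that of $\varphi$, which is $O(r^2)$. By (2.16), $r\nu(B_{r/4}(x))\lesssim r^2$. This proves the first estimate on $\mathfrak A$, and hence at all points near $x_0$.

It follows that $[\Delta z]_r(x)\lesssim1+p_r(x)\lesssim\ln(2+1/r)$. For $x$ on the edge, (2.5) with a fixed $R$ and (2.6) give

$$E(x,t_n)\lesssim\sum_{k\le n}(t_n/t_k)^{\min(\lambda,2)}\,t_k^2\ln(2+1/t_k)\lesssim\varpi_\omega(t_n).$$

For other $x$ and $r\ge\delta(x)$, use the ball of radius $2r$ about the foot of $x$. For $r<\delta(x)$, use (2.14) and the fact that $\varpi_\omega(r)/r^2$ is nonincreasing. ∎

### 2.6. Global growth estimates

Put $\varpi(r)=r^2$ in case (A) and $\varpi=\varpi_\omega$ in case (B).

**Proposition 2.6.** *In cases (A) and (B), the following hold for $x\in\bar\Omega$ and $r>0$.*

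*(a) $\nu(B_r(x))\lesssim r$, and hence $p_r(x)\lesssim\ln(2+1/r)$. In case (A), $p_r(x)\lesssim1$.*

*(b) $E(x,r)\lesssim\varpi(r)+r^\theta w(x)^{1-\theta/2}$.*

*(c) There is $r_1>0$ such that, if $d_\Sigma(x)\le r_1$, then (b) holds with $r^2$ in place of $\varpi(r)$.*

*(d) If $x\in\mathfrak A$ and $d_\Sigma(x)\le r_1$, then $w(x')\lesssim d(x,x')^2+\delta(x)^2$. The term $\delta(x)^2$ can be omitted if $x\in\Omega$, or if $x$ and $x'$ lie on the same face.*

*Proof.* The points of $\mathfrak B$ on convex edges form a compact set disjoint from $\Sigma$. Choose an open neighborhood $\mathcal N$ of this set, at distance greater than some $r_1>0$ from $\Sigma$, on which Lemma 2.5 holds uniformly. In case (A) take $\mathcal N=\emptyset$. Then (b) holds on $\mathcal N$.

Estimate (2.15) is trivial near points outside $\mathscr E$. By Lemma 2.4 and compactness, it holds uniformly for $x\notin\mathcal N$. For such $x$, (2.12) gives

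$$E(x,r)+\sup_{B_r(x)}w+r^2p_r(x)\lesssim w(x)+r^2\qquad(r\ge\delta(x)).\tag{2.17}$$

Hence $E(x,r)\lesssim r^2+r^\theta w(x)^{1-\theta/2}$ for $r\ge\delta(x)$, where we use (2.4) with the outer radius $w(x)^{1/2}$ if $r^2<w(x)$. By (2.14), the same bound holds for $r<\delta(x)$. This proves (b) and (c).

Let $x\in\mathfrak A\setminus\mathcal N$. The first claim of (d) follows from (2.17). If $\delta(x)>0$, Lemma 2.3 gives $|D^2w|+p\lesssim1$ in $B_{c_0\delta(x)/8}(x)$. Taylor expansion at the minimum point $x$ of $w$ gives the second claim in this ball. Outside the ball it follows from the first claim.

We have also obtained $\sup_rp_r(x)\lesssim1$ on $\mathfrak A\setminus\mathcal N$, from (2.17) if $\delta(x)=0$ and from Lemma 2.3 otherwise. Together with Lemma 2.5 this proves (a) on $\mathfrak A$. For any other $x$, compare with the nearest point of $\mathfrak A$. ∎

## 3. The Discrete Problems

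Let $\mathscr T_h$ belong to a shape regular, quasi-uniform family of tetrahedral meshes with mesh size $h\le\frac12$. Let $V_h\subset H^1(\Omega)$ be the $P_1$ space, $I_h$ the nodal interpolation operator and $Q_h$ the $L^2$ projection. As in [2], define $\mathscr L_{h,g}:H^1(\Omega)\to V_h$ by

$$(\mathscr L_{h,g}y,v_h)=a(y,v_h)-\int_{\partial\Omega}gv_h\,dS\qquad\forall\,v_h\in V_h,$$

and write $\mathscr L_h=\mathscr L_{h,0}$.

The two FEMs differ in the choice of an operator $T_h:L^2(\Omega)\to V_h$. In the first, $T_h=Q_h$. In the second, which uses mass lumping,

$$T_hf=\sum_i\frac{(f,\phi_i)}{(1,\phi_i)}\phi_i,$$

where the $\phi_i$ are the nodal basis functions. With $K_h=\{y_h\in V_h:y_h\le I_h\psi\}$, both methods read

$$\bar y_h=\operatorname*{argmin}_{y_h\in K_h}\Big[\tfrac12\|y_h-y_d\|^2+\tfrac\beta2(T_h\mathscr L_{h,g}y_h,\mathscr L_{h,g}y_h)\Big],\qquad\bar u_h=T_h\mathscr L_{h,g}\bar y_h.\tag{3.1}$$

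In both cases $T_h=T_hQ_h$ is symmetric and uniformly bounded on $L^2(\Omega)$, and

$$(T_hv_h,v_h)\approx\|v_h\|^2\quad(v_h\in V_h),\qquad\|v-T_hv\|\lesssim h\|\nabla v\|\quad(v\in H^1(\Omega)).\tag{3.2}$$

The solution of (3.1) satisfies

$$(\bar y_h-y_d,y_h-\bar y_h)+\beta(\bar u_h,\mathscr L_h(y_h-\bar y_h))\ge0\qquad\forall\,y_h\in K_h.\tag{3.3}$$

## 4. Preliminary Estimates

### 4.1. The interpolation operator $I_h$

Let $h\le s\le1$. Put $q(x)=h/s$ if $d_\Sigma(x)\ge4s$, and $q(x)=(h/s)^\alpha$ otherwise. For $v\in V$,

$$[\nabla(v-I_hv)]_s(x)+h^{-1}[v-I_hv]_s(x)\lesssim s^{-1}q(x)E(v;x,4s).\tag{4.1}$$

To see this, cover $B_{2s}(x)$ by a bounded number of balls $B_t(x')$, $t\approx s$, such that $B_{4t}(x')\subset B_{4s}(x)$ is a truncated cone with apex $x'$. Only finitely many cones occur, and radial cutoff functions preserve the Neumann condition. Caccioppoli's inequality and (1.4) therefore bound the scaled $H^{1+\alpha}$ norm of $v-\ell$ on each ball by the excess. If $d_\Sigma(x)\ge4s$, the cones are convex and we obtain the $H^2$ norm. Now (4.1) follows from the usual interpolation estimates [3].

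### 4.2. The operators $\Pi_s$ and $G_{s,h}$

Let $a_s(y,v)=(\nabla y,\nabla v)+s^{-2}(y,v)$, and let $\Pi_s$ be the $a_s$-orthogonal projection onto $V_h$. Let $G_s$ also denote the operator with kernel (2.1), and put $G_{s,h}=\Pi_sG_s$.

In this section, $y$ is either $v$ or $\zeta+v$, with $v\in V$. Define

$$\bar E(y;x,s)=\sup_{r\ge s}(s/r)^2E(v;x,r),$$

with $s^2$ added if $y=\zeta+v$. Then

$$\bar E(y;x',s)\le(1+d(x,x')/s)^2\bar E(y;x,s).\tag{4.2}$$

For $F\ge0$ we write $F^*(x)=\sup_{x'}e^{-cd(x,x')/s}F(x')$, where $c>0$ may be decreased from one estimate to the next.

**Lemma 4.1.** *For $h\le s\le1$, $f\in L^2(\Omega)$ and $x\in\bar\Omega$,*

$$|G_sf(x)|+|G_{s,h}f(x)|\lesssim s^2[f]_s^*(x),\tag{4.3}$$

$$[y-\Pi_sy]_s(x)\lesssim\Big((h/s)^2+(h/s)^{2\alpha}e^{-cd_\Sigma(x)/s}\Big)\bar E(y;x,s).\tag{4.4}$$

*Proof.* Write $|\xi|_s=|\nabla\xi|+|\xi|/s$ and $[\cdot]=[\cdot]_s$. Let $X$ be $H^1(\Omega)$ or $V_h$. Suppose that $\xi\in X$ satisfies $|a_s(\xi,\phi)|\lesssim\int F|\phi|_s$ for all $\phi\in X$. We claim that

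$$[\,|\xi|_s]\lesssim[F]^*.\tag{4.5}$$

Let $m=e^{-c_1d(x,\cdot)/s}$, so that $|\nabla m|\le c_1m/s$, and test with $m^2\xi$ or with $I_h(m^2\xi)$. In the discrete case, freezing $m$ on each element and using inverse estimates gives

$$\big\|m^{-1}|m^2\xi-I_h(m^2\xi)|_s\big\|\lesssim c_1\big\|m|\xi|_s\big\|.$$

For small $c_1$ we obtain $\|m|\xi|_s\|\lesssim\|mF\|$. A covering by balls of radius $s$ with bounded overlap gives (4.5).

Apply (4.5) to $I_hy-\Pi_sy$ and use (4.1). With $\bar E=\bar E(y;\cdot,s)$, this yields

$$[\,|I_hy-\Pi_sy|_s]+[\,|y-\Pi_sy|_s]\lesssim s^{-1}(q\bar E)^*.\tag{4.6}$$

For $\xi=G_sf$, we use (4.5) with $F=s|f|$, and then (2.2), to get

$$|\xi|+E(\xi;\cdot,4s)\lesssim s^2[f]^*.\tag{4.7}$$

By (4.1) and (4.5) it follows that $[\,|I_h\xi-\Pi_s\xi|_s]\lesssim(h/s)^\alpha s[f]^*$. The inverse estimate from $L^6$ to $L^\infty$ and the local Sobolev inequality now give

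$$|I_h\xi-\Pi_s\xi|\lesssim h^{-1/2}s^{3/2}(h/s)^\alpha s[f]^*\le s^2[f]^*.$$

This proves (4.3).

For (4.4), let $f$ be supported in $B_s(x)$ with $[f](x)=1$, and let $\xi=G_sf$. Then $(y-\Pi_sy,f)=a_s(y-\Pi_sy,\xi-I_h\xi)$. By (4.1) and (4.7),

$$[\,|\xi-I_h\xi|_s](x')\lesssim s\,q(x')e^{-cd(x,x')/s}.$$

Summing over the covering and using (4.6), we find

$$[y-\Pi_sy](x)\lesssim\sup_{x',x''}e^{-cD/s}q(x')q(x'')\bar E(x''),\qquad D=d(x,x')+d(x',x'').$$

Either $q(x')q(x'')=(h/s)^2$, or $D\ge d_\Sigma(x)-4s$. In view of (4.2), this proves (4.4). ∎

Taking $s=1$ in (4.3), and using the coercivity of $a$, we obtain

$$\|v_h\|_{L^\infty(\Omega)}+\|v_h\|_{H^1(\Omega)}\lesssim\|\mathscr L_hv_h\|\qquad\forall\,v_h\in V_h.\tag{4.8}$$

### 4.3. The Ritz projection $R_h$

The projection $R_h=\Pi_1$ satisfies $\mathscr L_{h,g}R_h\bar y=Q_h\bar u$. By (1.4) and duality,

$$\|\bar y-R_h\bar y\|\lesssim h^{2\alpha},\qquad\|v-R_hv\|\lesssim h^{2\alpha}\|\mathscr Lv\|\quad(v\in V).\tag{4.9}$$

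Let $s_j=2^{j-J}$ for $0\le j\le J$, where $h\le s_0<2h$. Put $e_j=y-\Pi_{s_j}y$ and $D_j=3s_{j+1}^{-2}G_{s_{j+1},h}$.

**Lemma 4.2.** *We have*

$$y-R_hy=e_0+\sum_{j=0}^{J-1}D_je_j,\qquad|e_0(x)|\lesssim\bar E(y;x,s_0),\qquad\|\mathscr L_hD_jf\|\lesssim s_j^{-2}\|f\|.\tag{4.10}$$

*For every measurable $U\subset\bar\Omega$,*

$$|D_j(\mathbf 1_Ue_j)(x)|\lesssim e^{-cd(x,U)/s_j}\big(4^{-j}+4^{-\alpha j}e^{-cd_\Sigma(x)/s_j}\big)\bar E(y;x,s_j).\tag{4.11}$$

*In particular,*

$$|(y-R_hy)(x)|\lesssim\sum_{j=0}^J4^{-\alpha j}\bar E(y;x,s_j).\tag{4.12}$$

*Proof.* The function $e_{j+1}-e_j$ belongs to $V_h$, and for $\phi\in V_h$,

$$a_{s_{j+1}}(e_{j+1}-e_j,\phi)=(s_j^{-2}-s_{j+1}^{-2})(e_j,\phi)=3s_{j+1}^{-2}(e_j,\phi).$$

Thus $e_{j+1}-e_j=D_je_j$, and the identity in (4.10) follows. On an element containing $x$ we have $|y-I_hy|\lesssim\bar E(y;x,s_0)$. With (4.4) and an inverse estimate, this bounds $e_0(x)$. The operator $\mathscr L_hG_{s,h}=\mathscr L_h(\mathscr L_h+s^{-2}-1)^{-1}Q_h$ is a contraction on $L^2(\Omega)$, which gives the last estimate in (4.10). Finally, (4.11) follows by inserting (4.4) into (4.3) and using (4.2). ∎

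### 4.4. The operator $T_h$

**Lemma 4.3.** *We have $\|\bar u-T_h\bar u\|\lesssim h(1+\sup_xp_h(x))^{1/2}\lesssim\varepsilon_h$, where $p_h$ denotes $p_r$ with $r=h$.*

*Proof.* By (2.9) and (3.2), it suffices to consider $p$. The function $\tilde p=h^{-2}G_hp\in V$ satisfies $p-\tilde p=-h^2\Delta\tilde p$. By (4.3) and (2.10), $0\le\tilde p\lesssim\sup p_h$. Hence

$$\|p-\tilde p\|^2+h^2\|\nabla\tilde p\|^2=(p-\tilde p,p)\le h^2(\mathscr L\tilde p,p)=h^2\int\tilde p\,d\nu\lesssim h^2\sup p_h.$$

The first estimate follows from (3.2). The second follows from Proposition 2.6(a), or from $p_h\lesssim1/h$ in case (C). ∎

## 5. Convergence Analysis

### 5.1. An abstract error estimate

**Lemma 5.1.** *Suppose that some $\tilde y_h\in V_h$ satisfies*

$$\psi-2w-C\varepsilon_h^2\le\tilde y_h\le\psi,\qquad\|\mathscr L_h(\tilde y_h-R_h\bar y)\|\lesssim\varepsilon_h.\tag{5.1}$$

*Suppose also that, for each fixed $C$ and all $v\in V$,*

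$$R_hv\le2w+C\varepsilon_h^2\ \text{ in }\bar\Omega\quad\Longrightarrow\quad\int v\,d\nu\lesssim\varepsilon_h^2+\varepsilon_h\|\mathscr Lv\|.\tag{5.2}$$

*Then $\|\bar u-\bar u_h\|+\|\mathscr L_h(R_h\bar y-\bar y_h)\|\lesssim\varepsilon_h$.*

*Proof.* Let $v_h=\bar y_h-\tilde y_h$ and $v=\mathscr L^{-1}\mathscr L_hv_h$, so that $R_hv=v_h$. Since $\bar y_h\le I_h\psi\le\psi+Ch^2$, the function $v$ satisfies the hypothesis in (5.2). Take $y_h=\tilde y_h$ in (3.3) and use (2.8). This gives

$$(\bar y_h-\bar y,v_h)+\beta(\bar u_h-\bar u,\mathscr Lv)\le\int v\,d\nu+(\bar y-y_d,v-v_h)\lesssim\varepsilon_h^2+\varepsilon_h\|\mathscr Lv\|.$$

By (5.1), (4.8), (4.9) and Lemma 4.3,

$$\|\bar y_h-\bar y-v_h\|+\|\bar u_h-\bar u-T_h\mathscr Lv\|\lesssim\varepsilon_h.$$

Now (3.2) and (4.8) yield $\|\mathscr Lv\|^2\lesssim\varepsilon_h^2+\varepsilon_h\|\mathscr Lv\|$. Hence $\|\mathscr Lv\|\lesssim\varepsilon_h$, and both estimates follow. ∎

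### 5.2. A feasible discrete state

The Ritz error may be much larger than $\varepsilon_h^2$ on the active set. We remove its pollution part by changing the control by $O(h)$.

**Lemma 5.2.** *There is $\tilde y_h\in V_h$ satisfying (5.1).*

*Proof.* It suffices to find $\eta_h\in V_h$ with

$$|\bar y-R_h\bar y-\eta_h|\le w+C\varepsilon_h^2,\qquad\|\mathscr L_h\eta_h\|\lesssim h,\tag{5.3}$$

and to put $\tilde y_h=R_h\bar y+\eta_h-C\varepsilon_h^2$.

In case (C), (2.13), (4.12) and $2\alpha>1$ give $|\bar y-R_h\bar y|\lesssim h+h^\theta w^{1-\theta}$. By Young's inequality we can take $\eta_h=0$.

In cases (A) and (B), let $r_j'=K(j+1)s_j$, where $K\ge1$ is so large that $e^{-cr_j'/s_j}\le4^{-j}$ for the constant $c$ in (4.11). Proposition 2.6(b) gives

$$\bar E(\bar y;x,s_j)\lesssim\varpi(s_j)+s_j^\theta w(x)^{1-\theta/2}.$$

Moreover,

$$\bar E(\bar y;x,s_j)\lesssim(j+1)^2s_j^2+s_j^\theta w(x)^{1-\theta/2}\qquad\text{if }d_\Sigma(x)\le r_j'.\tag{5.4}$$

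This follows from Proposition 2.6(c) if $r_j'\le r_1$, and from the boundedness of the left side otherwise. With $e_j$ formed from $\bar y$, define

$$Z_j=\{d_\Sigma\le r_j',\ w\le s_j^2\},\qquad U_j=\{d(\cdot,Z_j)\le r_j'\},\qquad\eta_h=\sum_{j<J}D_j(\mathbf 1_{U_j}e_j).$$

By (4.4), (4.2) and (5.4), $[e_j]_{s_j}\lesssim4^{-\alpha j}(j+1)^4s_j^2$ on $U_j$. The $s_j$-neighborhood of $U_j$ lies within distance $3r_j'$ of $\Sigma$, so its volume is $\lesssim(j+1)^2s_j^2$. Hence, by (4.10) and $2\alpha>1$,

$$\|\mathscr L_h\eta_h\|\lesssim\sum_j(j+1)^54^{-\alpha j}s_j\lesssim h.$$

Next we estimate $D_j(\mathbf 1_{\bar\Omega\setminus U_j}e_j)(x)$ by (4.11). If $x\in Z_j$ or $d_\Sigma(x)>r_j'$, one of the exponential factors is at most $4^{-j}$, and the term is $\lesssim4^{-j}\bar E(\bar y;x,s_j)$. Otherwise $w(x)>s_j^2$ and (5.4) applies, so the term is $\lesssim4^{-\alpha j}(j+1)^2s_j^\theta w(x)^{1-\theta/2}$. Summation gives

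$$|\bar y-R_h\bar y-\eta_h|\lesssim\sum_{j\le J}4^{-j}\varpi(s_j)+h^\theta w^{1-\theta/2}\lesssim\varepsilon_h^2+h^\theta w^{1-\theta/2}.$$

Young's inequality completes the proof of (5.3). ∎

### 5.3. The multiplier term

Near a reentrant edge, $v-R_hv$ is too large to be estimated in absolute value. We use the one-sided hypothesis in (5.2) instead: moving the evaluation point by $O(h)$ gains more from the singular part of $v$ than is lost through pollution.

**Lemma 5.3.** *The implication (5.2) holds.*

*Proof in case (C).* Let $x$ maximize $v-3w$ over $\bar\Omega$. Then $\xi=v+3z\in V$ satisfies $\xi\le\xi(x)+Cr$ on $B_{2r}(x)$. Note that $r^2[\Delta z]_{2r}\lesssim r$, by (2.9) and (2.10). Harnack's inequality for $\xi(x)+Cr-\xi$, together with (2.13), gives

$$E(v;x,r)\lesssim r+r^{1/2}\|\mathscr Lv\|+r^\theta w(x)^{1-\theta}.$$

By (4.12) and Young's inequality, $v(x)\le R_hv(x)+w(x)+C(h+h^{1/2}\|\mathscr Lv\|)$. Hence $\max(v-3w)\lesssim h+h^{1/2}\|\mathscr Lv\|$. Since $w=0$ on the support of $\nu$, (5.2) follows.

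*Proof in cases (A) and (B).* Define

$$N(x)=(h+d_0(x))^{\theta-1}\|\mathscr Lv\|+\sum_{j=0}^Js_j[\Delta v]_{s_j}(x).$$

For fixed $K$, we have $N(x')\lesssim N(x)$ whenever $d(x,x')\le Kh$. By Proposition 2.6(a), $\int d_0^{\theta-1}d\nu<\infty$. By Fubini's theorem,

$$\sum_j\int s_j^2[\Delta v]_{s_j}^2\,d\nu=\int_\Omega|\Delta v(x')|^2\sum_j\frac{\nu(B_{s_j}(x'))}{s_j}\,dx'\lesssim\|\mathscr Lv\|^2\sup p_h.$$

The Cauchy–Schwarz inequality therefore gives

$$h\int N\,d\nu\lesssim h\big(1+|\ln h|\sup p_h\big)^{1/2}\|\mathscr Lv\|\lesssim\varepsilon_h\|\mathscr Lv\|.$$

It remains to prove

$$v(x)\lesssim\varepsilon_h^2+hN(x)\qquad\forall\,x\in\mathfrak A.\tag{5.5}$$

*Step 1: the singular part.* Let $x\in\bar\Omega$ and $R=c_0d_0(x)$. Hölder continuity gives $\operatorname{osc}_{B_r(x)}v\lesssim rN(x)$ for $r\ge\max(h,R)$.

If $R\ge h$, use (2.5). The numbers $n_k=t_k^{-1}\|Y_k\|_{L^\infty(B_{t_k}(x))}$ satisfy $\sum_{t_k\ge h}n_k\lesssim N(x)$. Let $\kappa_k$ be the coefficient that (2.7) assigns to $Y_k$, so that $|\kappa_k|\lesssim t_k^{1-\lambda}n_k$. With $\kappa=\sum_{t_k\ge h}\kappa_k$, we have

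$$\operatorname*{osc}_{B_r(x)}(v-\kappa S)\lesssim rN(x)\qquad(h\le r\le R).\tag{5.6}$$

Indeed, for $r=t_n$, apply (2.7) to the terms with $k\le n$ and (2.5) to $v_n$. The remaining terms $\kappa_kS$, $k>n$, occur only if $\lambda<1$, and they contribute $\lesssim\sum t_k^{1-\lambda}n_kr^\lambda\lesssim rN(x)$.

Suppose that $\kappa\ne0$, so that the wedge is reentrant, and write $\rho=\rho(x)$. For every $t\le R$ there is $x'\in B_t(x)$ with

$$\kappa\big(S(x')-S(x)\big)\gtrsim|\kappa|\,t(t+\rho)^{\lambda-1}.\tag{5.7}$$

If $\rho\le t/4$, take $x'$ in the same cross-section, at distance $t/2$ from the edge, on the face where $\kappa S>0$. If $\rho>t/4$, move from $x$ by the length $t/8$ so as to increase $\kappa S$: radially if $|\cos\lambda\vartheta|\ge\frac12$, and in the angular direction otherwise. In this second case, $x'$ lies on the same face as $x$ whenever $x$ lies on a face. In particular, $\operatorname{osc}_{B_t(x)}S\approx t(t+\rho)^{\lambda-1}$.

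*Step 2: a pointwise bound.* Since $(r+\rho)^{\lambda-1}$ decreases in $r$, Step 1 shows that

$$E(v;x,r)\lesssim r\Big(h^{-1}\operatorname*{osc}_{B_h(x)}v+N(x)\Big)\qquad\forall\,r\ge h.$$

By (4.12) and $2\alpha>1$,

$$|(v-R_hv)(x)|\lesssim\operatorname*{osc}_{B_h(x)}v+hN(x)\qquad\forall\,x\in\bar\Omega.\tag{5.8}$$

*Step 3: moving the point.* Let $x\in\mathfrak A$ and $t=Kh$, with $K\ge1$ to be fixed. If $R<2t$, or $\kappa=0$, or $\rho>r_1$, then $\operatorname{osc}_{B_h(x)}v\le C_KhN(x)$; in the last case we use $|\kappa|\lesssim N(x)$. Then (5.5) follows from (5.8) and $R_hv(x)\lesssim\varepsilon_h^2$.

Otherwise take $x'$ from (5.7). Proposition 2.6(d) gives $w(x')\lesssim t^2$, so $R_hv(x')\le C_K\varepsilon_h^2$. Combining (5.6) at $x$ with radius $2t$, (5.7), and (5.8) at $x'$, we obtain

$$v(x)\le R_hv(x')+|\kappa|\Big(Ch\big(h+\rho(x')\big)^{\lambda-1}-ct(t+\rho)^{\lambda-1}\Big)+C_KhN(x),$$

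where $C$ and $c$ are independent of $K$. If $\rho\le2t$, then $h(h+\rho(x'))^{\lambda-1}\le K^{-\lambda}t^\lambda$. If $\rho>2t$, then $\rho(x')\ge\rho/2$. In both cases

$$h(h+\rho(x'))^{\lambda-1}\lesssim K^{-\lambda}t(t+\rho)^{\lambda-1}.$$

For a fixed large $K$, the coefficient of $|\kappa|$ is therefore negative. This proves (5.5). ∎

### 5.4. Concrete error estimates

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron, and let (i)–(iii) hold. Let $(\bar y_h,\bar u_h)$ be given by either of the methods (3.1) on shape regular, quasi-uniform meshes. Then*

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|+\|R_h\bar y-\bar y_h\|_{H^1(\Omega)}+\|R_h\bar y-\bar y_h\|_{L^\infty(\Omega)}\le C\varepsilon_h,$$

*where $\varepsilon_h$ is defined by (1.7) and $C$ does not depend on $h$.*

*Proof.* Combine Lemmas 5.1–5.3 with (4.8) and (4.9). ∎

*Remark 5.1.* The $H^1$ and $L^\infty$ errors of the state agree with those of the Ritz projection up to $O(\varepsilon_h)$. These errors are still affected by reentrant edges.

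## 6. Sharpness of the Exponents

In this section $\beta=1$ and $g=0$. The results hold for both FEMs.

### 6.1. Contact at a vertex

**Theorem 6.1.** *Let $\Omega=(0,1)^3$, $y_d=0$ and $\psi=-1+M(x_1+x_2+x_3)$, with $M$ sufficiently large. Then case (C) holds, and $\|\bar u-\bar u_h\|\approx h^{1/2}$ for small $h$ on every shape regular, quasi-uniform family of meshes.*

*Proof.* Let $y$ minimize the cost under the single constraint $y(0)\le-1$. Its multiplier is a point mass $m$ at the origin, and $m>0$ because $y\ne0$. After even reflection in the coordinate planes, $\mathscr L^2y=-y-8m\delta_0$ near the origin. Hence $y+(m/\pi)e^{-|x|}$ belongs to $H^4$ there.

It follows that $y\le-1+C|x|$ on $\bar\Omega$. For large $M$ we thus have $y\le\psi$, and so $y=\bar y$. Moreover $\bar u=-2m/(\pi|x|)+O(1)$ near the origin. On an element at the origin, scaling shows that the $L^2$ distance of $1/|x|$ from the affine functions is $\gtrsim h^{1/2}$, whereas the bounded remainder has norm $O(h^{3/2})$. The upper bound is Theorem 5.1. ∎

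### 6.2. Contact along an obtuse edge

**Theorem 6.2.** *For every $\omega\in(\pi/2,\pi)$, there are a convex prism $\Omega$, a smooth $\psi$ and $y_d\in L^2(\Omega)$ for which case (B) holds with angle $\omega$, and a shape regular, quasi-uniform sequence of meshes with $h\to0$ on which $\|\bar u-\bar u_h\|\approx h^{\pi/(2\omega)}$.*

By Lemma 4.3, this control can be approximated from $V_h$ with error $O(h|\ln h|^{1/2})$. The loss is caused by the variation of the Ritz error along the edge.

*Proof.* Only the lower bound needs proof. Note that $\lambda=\pi/\omega\in(1,2)$.

*Step 1: the data.* Let $\Omega=D\times(0,1)$, where $D$ is a rhombus with angle $\omega$ at the origin, and let $e$ be the edge $\rho=0$. Let $\chi(\rho)$ be a cutoff function with small support, equal to $1$ near $0$. Let $m(x_3)\ge0$ be smooth, supported in $[\frac15,\frac45]$, and equal to $1$ on $[\frac14,\frac34]$. Put

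$$\bar y=-\chi\Big(S+\frac{m}{4\omega}\rho^2\ln\rho\Big),\qquad U=-\frac\chi\omega\ln\rho.$$

Then $\bar y\in V$. Integration by parts gives $f_U\in L^2(\Omega)$ such that

$$a(U,v)=\int_ev\,dx_3+(f_U,v)\qquad\forall\,v\in W^{1,6}(\Omega).\tag{6.1}$$

Since $\Delta(\rho^2\ln\rho)=4\ln\rho+4$, the function $\bar u=\mathscr L\bar y$ satisfies $\bar u+mU\in V$. Hence, for some $f_2\in L^2(\Omega)$,

$$(\bar u,\mathscr Lv)=-\int_emv\,dx_3+(f_2,v)\qquad\forall\,v\in V.$$

Put $y_d=\bar y+f_2$ and $\psi=M_0\rho\cos(\vartheta-\omega/2)+\psi_0(x_3)$, where $\psi_0\ge0$ is smooth with zero set $[\frac15,\frac45]$. For large $M_0$ we have $w\ge\rho+\psi_0$. Thus (2.8) holds with $\nu=m\,dx_3$ on $e$, the state $\bar y$ is optimal, and $\mathfrak B=\mathfrak A$ is the segment $\frac15\le x_3\le\frac45$ of $e$.

We have $\bar y\in C^{1,\lambda-1}(\bar\Omega)$ and $|\Delta\bar y|\lesssim1+|\ln\rho|$. Projecting $\nabla\bar y(x)$ as in Lemma 2.1 gives $E(x,r)\lesssim r^\lambda$. Since $\alpha=1$, (4.12) and an inverse estimate give, on any quasi-uniform family,

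$$\|\bar y-R_h\bar y\|_{L^\infty(\Omega)}+h\|\nabla(\bar y-R_h\bar y)\|_{L^\infty(\Omega)}\lesssim h^\lambda.\tag{6.2}$$

For $v\in V$, we also have

$$h^{-1/2}\|v-R_hv\|_{L^\infty(\Omega)}+h^{-1}\|v-R_hv\|_{L^2(e)}+\|\partial_3R_hv\|_{L^2(e)}\lesssim\|\mathscr Lv\|.\tag{6.3}$$

The first two bounds follow from (4.9) and the elementwise estimate

$$\|v-R_hv\|_{L^\infty(T)}\lesssim h^{1/2}|v|_{H^2(T)}+h^{-3/2}\|v-R_hv\|_{L^2(T)}.$$

The third then follows from the trace embedding $H^2(\Omega)\to H^1(e)$ and an inverse estimate on $e$.

*Step 2: the meshes.* Map the Kuhn triangulation of the unit cube affinely onto $\Omega$. Call the result of $3k$ uniform newest vertex bisections the uniform mesh of step $2^{-k}$. We shall fix a large $M$, then a large power of two $\Lambda$, and then let $H=2^{-k}\to0$. Until the end of Step 3, constants are independent of $M$ and $\Lambda$. Let $\mathscr T_h$ be the uniform mesh of step $h=H/\Lambda$.

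Divide $e$ into $n\approx H^{-\lambda/2}$ intervals $J_i$ of length $\tau=1/n$, where $n$ is a multiple of three. Let $Z$ consist of the points with $\rho=MH$ and $\vartheta=0$ whose coordinate $x_3$ lies in the first half of some $J_i\subset[\frac13,\frac23]$.

Start from the uniform mesh of step $H$. As long as some element is coarser than those of $\mathscr T_h$ and has distance greater than $C_1H$ from $Z$, bisect it and restore conformity. By [24, Theorems 5.1 and 5.2], treating an element $T$ in this way creates only elements $T'$ that are at most one generation finer than $T$ and satisfy $\operatorname{dist}(T,T')\lesssim\operatorname{diam}T'$. For a suitable $C_1$, the elements meeting $Z$ are therefore never bisected.

Call the resulting mesh $\mathscr T_H$. It is shape regular, $V_H\subset V_h$, and it agrees with $\mathscr T_h$ outside an $O(H)$-neighborhood of $Z$. For fixed $\Lambda$ these meshes are quasi-uniform with mesh size $\approx H$. They are the meshes of the theorem.

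*Step 3: the mean of the Ritz error on the edge.* Let $Z'$ be a sufficiently large $O(H)$-neighborhood of $Z$; its volume is $\approx H^2$. The Scott–Zhang operator [23] onto $V_H$ reproduces $v_h\in V_h$ away from $Z$. Hence, for every $\xi\in H^2(Z')$,

$$\|v_h-R_Hv_h\|_{H^1(\Omega)}\lesssim\|\nabla(v_h-\xi)\|_{L^2(Z')}+H|\xi|_{H^2(Z')}.\tag{6.4}$$

Put $\eta=R_h\bar y-R_H\bar y=(I-R_H)R_h\bar y$ and $A=M^{\lambda-2}H^\lambda$. On $Z'$, the Hessian of $\bar y$ is

$$-\lambda(\lambda-1)(MH)^{\lambda-2}\big(\operatorname{diag}(1,-1,0)+O(1/M)\big)+O(|\ln H|).$$

The gradient of $R_H\bar y$ is constant on each coarse element meeting $Z$, and these elements have total volume $\approx H^2$. Thus $\|\nabla(\bar y-R_H\bar y)\|_{L^2(Z')}\gtrsim A$. On the other hand, (6.2) gives $\|\nabla(\bar y-R_h\bar y)\|_{L^2(Z')}\lesssim\Lambda^{1-\lambda}H^\lambda$. With (6.4) and duality we conclude, for large $\Lambda$, that

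$$\|\eta\|_{H^1(\Omega)}\approx A,\qquad\|\eta\|\lesssim HA.\tag{6.5}$$

Define $U_h\in V_h$ by $a(U_h,\cdot)=a(U,\cdot)$ on $V_h$. Since $(U-U_h,\mathscr Lv)=a(U,v-R_hv)$ for $v\in V$, (6.1) and (6.3) give $\|U-U_h\|\lesssim h$. The local energy estimate [20], on the $H$-neighborhood $Z''$ of $Z'$, then gives

$$\|\nabla(U-U_h)\|_{L^2(Z')}\lesssim h|U|_{H^2(Z'')}+H^{-1}\|U-U_h\|\lesssim1/\Lambda.$$

Let $\sigma=\lambda(\lambda-1)\omega(MH)^\lambda$. The leading terms of the Hessians of $\bar y$ and $\sigma U$ cancel on $Z'$. By (6.4) with $\xi=\bar y+\sigma U$,

$$\|(I-R_H)(R_h\bar y+\sigma U_h)\|_{H^1(\Omega)}\lesssim(\Lambda^{1-\lambda}+M^\lambda/\Lambda)H^\lambda+A/M+H^2|\ln H|.$$

Choose $M$, then $\Lambda$, then $H$, so that the left side is at most $\frac12\|\eta\|_{H^1(\Omega)}$. Since $\eta$ is $a$-orthogonal to $V_H$,

$$\sigma a(\eta,U)=a(\eta,R_h\bar y+\sigma U_h)-\|\eta\|^2_{H^1(\Omega)}\le-\tfrac12\|\eta\|^2_{H^1(\Omega)}.$$

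By (6.1) and (6.5), there is $c_*>0$, depending on $M$ but not on $\Lambda$, such that for small $H$

$$\int_e\eta\,dx_3\le-4c_*H^\lambda.\tag{6.6}$$

Increase $\Lambda$ so that (6.2) gives $|\bar y-R_h\bar y|\le\frac14c_*H^\lambda$. From now on $M$ and $\Lambda$ are fixed.

*Step 4: the oscillation of the Ritz error.* By (6.2) for both meshes, $|\eta|\lesssim H^\lambda$. Hence (6.6) shows that $\eta\le-2c_*H^\lambda$ on a subset of $e$ of length $\gtrsim1$.

The functional $a(\eta,\cdot)$ vanishes on the nodal basis functions of $V_h$ away from $Z$. Using local dual basis functions, we can represent it on $V_h$ by a function $f_\eta$ supported in $Z'$, with $\|f_\eta\|\lesssim h^{-1}\|\eta\|_{H^1(\Omega)}$. Thus

$$\eta=G_{s,h}\big((s^{-2}-1)\eta+f_\eta\big).$$

Take $s=\tau/|\ln H|^2$. For $d(x,Z)\ge\tau/8$, (4.3) gives

$$|\eta(x)|^2\lesssim s^{-3}\int_\Omega e^{-cd(x,x')/s}\eta(x')^2\,dx'+H^{10}.$$

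Let $a_i$ be the supremum of $|\eta|$ over such points of $J_i$. By (6.5) and $\lambda<2$,

$$\sum_ia_i^2\lesssim s^{-3}H^{2+2\lambda}+H^9=o(nH^{2\lambda}).$$

So $a_i\le c_*H^\lambda$ for all but $o(n)$ indices.

Let $J_i'$ be the middle half of the second half of $J_i$. It has distance at least $\tau/8$ from $Z$. So does every $J_i$ outside $[\frac13,\frac23]$, with at most one exception. Therefore there are $\gtrsim n$ intervals $J_i\subset[\frac13,\frac23]$, which we call *good*, such that

$$\min_{J_i}(\bar y-R_H\bar y)\le-\tfrac74c_*H^\lambda,\qquad\min_{J_i'}(\bar y-R_H\bar y)\ge-\tfrac54c_*H^\lambda.\tag{6.7}$$

*Step 5: the control error.* Put $\mathcal E=\|\bar u-\bar u_H\|+H|\ln H|^{1/2}$. We must show that $\mathcal E\gtrsim\tau$, and may assume $\mathcal E\le\tau$. Let $v_H=\bar y_H-R_H\bar y$. By (3.2) and Lemma 4.3,

$$\|\mathscr L_Hv_H\|\lesssim\|\bar u_H-T_H\bar u\|\lesssim\mathcal E,$$

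and hence also $\|\bar y-\bar y_H\|\lesssim\mathcal E$. Applying (6.3) and the embedding $H^2\subset C^{0,1/2}$ to $\mathscr L^{-1}\mathscr L_Hv_H$, we find

$$\|\partial_3v_H\|_{L^2(e)}\lesssim\mathcal E,\qquad|v_H(x)-v_H(x')|\lesssim(H+|x-x'|)^{1/2}\mathcal E.\tag{6.8}$$

On the part $\frac14\le x_3\le\frac34$ of $e$ we have $v_H\le\bar y-R_H\bar y$, with equality at active nodes.

For small $H$, there is no active node off $e$ with $x_3\in[\frac14,\frac34]$. Indeed, at such a node $v_H\ge\rho-CH^\lambda$, whereas $v_H\lesssim H^\lambda$ at its foot on $e$. Since $\rho\gtrsim H$, (6.8) would give $\rho\lesssim H^\lambda+\rho^{1/2}\tau$. Thus $\rho\lesssim H^\lambda$, which is impossible.

Suppose first that $J_i'$ contains an active node for at least half of the good intervals. By (6.7), $v_H$ varies by at least $\frac12c_*H^\lambda$ on each of them. Then (6.8) gives

$$\mathcal E^2\gtrsim nH^{2\lambda}/\tau\approx\tau^2.$$

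Otherwise, $\gtrsim n$ of the $J_i'$ in $[\frac13,\frac23]$ contain no active node. Let $\xi\in V$ be a sum of smooth nonnegative radial bumps of height $1$ and radius $\tau/16$, centered at their midpoints. Then

$$\int\xi\,d\nu\gtrsim1,\qquad\|\xi\|_{H^2(\Omega)}\lesssim(n/\tau)^{1/2}=1/\tau.$$

The function $\xi_H=I_H\xi$ vanishes at all active nodes, so (3.3) gives $(\bar y_H-y_d,\xi_H)+(\bar u_H,\mathscr L_H\xi_H)=0$. Interpolation and inverse estimates give $\|\mathscr L_H\xi_H\|\lesssim1/\tau$.

Let $\hat\xi=\mathscr L^{-1}\mathscr L_H\xi_H$, so that $R_H\hat\xi=\xi_H$. By (6.3) and interpolation on $e$, $\|\hat\xi-\xi\|_{L^2(e)}\lesssim H/\tau\to0$. Finally, (2.8) and (4.9) yield

$$1\lesssim\int\hat\xi\,d\nu=(\bar y_H-\bar y,\xi_H)+(\bar y-y_d,\xi_H-\hat\xi)+(\bar u_H-\bar u,\mathscr L_H\xi_H)\lesssim\mathcal E/\tau.$$

In both cases $\mathcal E\gtrsim\tau\approx H^{\lambda/2}$. Since $H|\ln H|^{1/2}=o(H^{\lambda/2})$, the theorem follows. ∎

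## 7. Concluding Remarks

The condition $\partial\psi/\partial n>g$ in [2] has two separate roles. Uniform strictness keeps the active set away from the boundary, but this is not needed for convergence. The weak inequality already excludes the kind of contact with convex edges and vertices that reduces the order. Under it, the control converges with almost first order on every Lipschitz polyhedron without mesh grading.

The exponents in (1.7) describe the worst case. The lower bound in Theorem 6.2 uses specially constructed quasi-uniform meshes, and particular meshes or data may give faster convergence. We have not shown that the first two rates in (1.7) are optimal.

It is natural to expect that grading towards the edges and vertices that meet $\mathfrak B$ restores almost first order in cases (B) and (C). A proof would require a version of Section 4 for graded meshes, which is not given here.

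## References

[1] S.C. Brenner, J. Gedicke, and L.-Y. Sung. $P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints. *IMA J. Numer. Anal.*, 40:1–28, 2020.

[2] S.C. Brenner, M. Oh, and L.-Y. Sung. $P_1$ finite element methods for an elliptic state-constrained distributed optimal control problem with Neumann boundary conditions. *Results Appl. Math.*, 8:100090, 2020.

[3] S.C. Brenner and L.R. Scott. *The mathematical theory of finite element methods*. Springer, third edition, 2008.

[4] S.C. Brenner and L.-Y. Sung. A new convergence analysis of finite element methods for elliptic distributed optimal control problems with pointwise state constraints. *SIAM J. Control Optim.*, 55:2289–2304, 2017.

[5] S.C. Brenner, L.-Y. Sung, and Y. Zhang. $C^0$ interior penalty methods for an elliptic state-constrained optimal control problem with Neumann boundary condition. *J. Comput. Appl. Math.*, 350:212–232, 2019.

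[6] K. Burdzy and Z.-Q. Chen. Weak convergence of reflecting Brownian motions. *Electron. Comm. Probab.*, 3:29–33, 1998.

[7] L.A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 6:151–184, 1979.

[8] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, 24:1309–1318, 1986.

[9] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20:803–822, 2014.

[10] D. Danielli, A. Haj Ali, and A. Petrosyan. The obstacle problem for a higher order fractional Laplacian. arXiv:2305.07201, 2023.

[11] M. Dauge. *Elliptic boundary value problems on corner domains*. Lecture Notes in Mathematics 1341. Springer, 1988.

[12] K. Deckelnick and M. Hinze. Convergence of a finite element approximation to a state-constrained elliptic control problem. *SIAM J. Numer. Anal.*, 45:1937–1953, 2007.

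[13] J. Frehse. On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.*, 9:91–103, 1973.

[14] D. Gilbarg and N.S. Trudinger. *Elliptic partial differential equations of second order*. Springer, 2001.

[15] P. Grisvard. *Elliptic problems in nonsmooth domains*. Pitman, 1985.

[16] P. Gyrya and L. Saloff-Coste. Neumann and Dirichlet heat kernels in inner uniform domains. *Astérisque*, 336, 2011.

[17] M. Hinze, R. Pinnau, M. Ulbrich, and S. Ulbrich. *Optimization with PDE constraints*. Springer, 2009.

[18] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156:153–201, 1986.

[19] C. Meyer. Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. *Control Cybernet.*, 37:51–83, 2008.

[20] J.A. Nitsche and A.H. Schatz. Interior estimates for Ritz–Galerkin methods. *Math. Comp.*, 28:937–958, 1974.

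[21] A.H. Schatz and L.B. Wahlbin. On the finite element method for singularly perturbed reaction-diffusion problems in two and one dimensions. *Math. Comp.*, 40:47–89, 1983.

[22] B. Schild. A regularity result for polyharmonic variational inequalities with thin obstacles. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 11:87–122, 1984.

[23] L.R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.*, 54:483–493, 1990.

[24] R. Stevenson. The completion of locally refined simplicial partitions created by bisection. *Math. Comp.*, 77:227–241, 2008.
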